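# The Minimax Delay of Sketching for Sequential Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly an unknown mean shift of norm at least $\rho$ in an $N$-dimensional Gaussian stream can be detected from $M$ linear sketches per time step. We optimize over all stopping rules and all ways of choosing the sketches, including adaptive ones, and the dimensions may grow with the average run length. Let $L$ be the logarithm of the ratio of run length to delay, and let $\psi(u)=u-\log(1+u)$. For large $M$, the minimax delay is asymptotic to $(d/\rho^2)\,\psi^{-1}(2L/d)$ with $d=N^2/M$. Thus optimal sketching costs exactly as much as raising the dimension of a fully observed stream from $N$ to $N^2/M$. We also obtain the sharp constant for every fixed $M$. For one sketch, the delay is $(2L+2N\sqrt{2L})/\rho^2$. Among non-adaptive designs, we prove that a fixed Gaussian projection with the generalized likelihood ratio statistic is first-order optimal for large $M$. Finally, we find the minimax rate for $k$-sparse changes, up to a factor $\log k$ in one of its four terms.

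## I. Introduction

A monitor for a large sensor network or a video stream often cannot acquire every coordinate of every observation. *Sketching* replaces the observation $x_t\in\mathbb R^N$ by $y_t=A_tx_t\in\mathbb R^M$. The designer then needs to know how to choose the matrices $A_t$, and how much later a change will be detected.

Cao, Thompson, Wang and Xie [1] raised these questions for a Gaussian stream with an unknown post-change mean. They approximated the average run length (ARL) and the expected detection delay (EDD) of a generalized likelihood ratio (GLR) procedure for several families of matrices, and studied how small $M$ can be with little loss. Their analysis concerns particular procedures, so it does not tell which part of the loss is unavoidable.

In this paper, we solve the underlying minimax problem. Our contributions are in three parts.

1. We find the first-order minimax delay over all adaptive sketching procedures, for all $1\le M\le N$ (Theorem 1). It is the value of a control problem in which each sketch is used either to learn the direction of the change or to collect evidence along the direction learned so far. A recursive procedure attains it.
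2. We find the first-order minimax delay over all fixed or time-varying projections chosen independently of the data (Theorem 2).
3. We find the minimax rate for sparse changes, up to the logarithmic factor mentioned above (Theorem 3).

It follows that $M=o(N)$ sketches lose nothing to first order if and only if $M\gg N^2/\log(\mathrm{ARL})$. To achieve this, the sketches must depend on the data and must also mix coordinates. To our knowledge, the sharp joint dependence of the optimal delay on $N$, $M$ and the ARL was not previously known, even for $M=1$.

We write $a\sim b$ if $a/b\to1$, $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ stays between positive absolute constants. The norm $\|\cdot\|$ is Euclidean, and $[x]_i$ is coordinate $i$ of $x$. Throughout,
$$g(u)=\frac u{1+u},\qquad \psi(u)=\int_0^ug=u-\log(1+u).$$

After a review of related work, Section II gives the model and Section III the procedures. Sections IV and V contain the results, Section VI a numerical comparison, and Section VII a discussion. The proofs are in the appendix.

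### A. Related work

Besides [1], the closest work is that of Atia [2], who quantifies the delay of Shiryaev's procedure under non-adaptive compression of a known signal. Change detection with controlled sensing is studied in [3]–[6] and surveyed in [7]. The first-order optimality theorems in that literature fix the model and let the ARL grow, so the time spent learning the change is of lower order. In our model, this corresponds to $\log(\mathrm{ARL})\gg N^2/M$. Outside that regime, learning contributes to the leading term. For fully observed high-dimensional data, the dependence on dimension and sparsity is studied in [8]–[10].

Arias-Castro [11] tests for a non-zero vector from a fixed number of scalar measurements. At a fixed error level, about $N/\rho^2$ measurements are needed, and neither adaptivity nor sparsity helps substantially. We show that both help when false alarms must be rare. Recent work on linear bandits [12], [13] estimates a norm to accuracy $\rho$ from $O(N\log(1/\delta)/\rho^2)$ adaptive measurements, which has the optimal order for fixed error probability $\delta$. Related fixed-level rates under communication constraints appear in [14].

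Several of our tools are borrowed. The reduction to one time window is due to Lai [15]. Gaussian priors give lower bounds for linear bandits in [16], and a related trade-off between learning a direction and using it arises in bandit phase retrieval [17]. We use the method of mixtures as in [18]. Likelihood ratios with non-anticipating estimates appear in [19], [20]. Our sparse lower bound uses a coordinate-wise argument in the spirit of [21], and our sparse procedure builds on sequential thresholding [22], [23].

## II. Formulation

The vectors $x_1,x_2,\ldots$ are independent, and we test
$$
\begin{array}{ll}
\mathsf H_0:& x_t\sim\mathcal N(0,I_N)\ \text{ for all }t,\\
\mathsf H_1:& x_t\sim\mathcal N(0,I_N)\ \text{ for }t\le\kappa,\qquad x_t\sim\mathcal N(\mu,I_N)\ \text{ for }t>\kappa .
\end{array}
$$
Both $\kappa$ and $\mu$ are unknown. We observe only $y_t=A_tx_t$, where $A_t$ has at most $M\le N$ rows. A *procedure* consists of a rule for choosing the matrices and a stopping time $T$. Both may use auxiliary randomness. We consider three classes.

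*Adaptive projection.* The matrix $A_t$ may depend on $y_1,\ldots,y_{t-1}$ in any way.

*Oblivious projection.* The sequence $(A_t)$ is independent of the data. This includes the fixed Gaussian, expander graph and random time-varying projections of [1].

*Adaptive 0-1 projection.* The rows of $A_t$ are adaptively selected rows of $I_N$. That is, we choose which $M$ sensors to read.

## III. Sketching procedures

### A. Adaptive projection

The *tracking procedure* has integer parameters $m,h\ge1$, a switching level $c_*$ and a threshold $b$. It runs in blocks of $m+3h$ steps. Block $j$ starts with a vector $\theta_j$ and a flag $\iota_j\in\{0,1\}$, both initially zero.

1. *Test ($m$ steps).* At each step, $M-\iota_j$ rows span a fresh, uniformly random subspace. If $\iota_j=1$, the remaining row is $\theta_j^\intercal$. Summing over these steps, set
$$\ell_j=\iota_j\sum_t\big(\theta_j^\intercal x_t-\|\theta_j\|^2/2\big).$$
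2. *Explore ($h$ steps).* At each step, all $M$ rows span a fresh, uniformly random subspace. Let $Q_t$ be the orthogonal projections onto the random subspaces of phases 1 and 2, and set
$$n_j=(M-\iota_j)m+Mh,\qquad Z_j=\frac N{n_j}\sum_tQ_tx_t .$$
3. *Calibrate ($2h$ steps).* Measure each vector of an orthonormal basis of $\mathrm{span}(\theta_j,Z_j)$ for $h$ steps. Let $\theta_{j+1}$ be the vector in this span whose coordinates are the sample means. Set $\iota_{j+1}=1$ if and only if $\|\theta_{j+1}\|^2\ge c_*Z_j^\intercal\theta_{j+1}$.

The procedure stops at the end of the first block for which
$$W_j=\max(W_{j-1},0)+\ell_j\ \ge\ b,\qquad W_0=0 .$$
The ratio $\|\theta_{j+1}\|^2/Z_j^\intercal\theta_{j+1}$ estimates the squared cosine between $\theta_{j+1}$ and $\mu$. A sketch is therefore spent on testing only when the current direction is good enough. Calibration removes the influence of pre-change data, so no window or restart is needed. Apart from the current matrix, the procedure stores $O(N)$ numbers.

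### B. Fixed projection

Draw one Gaussian matrix with $d=pM\le N$ rows, and orthonormalize the rows to obtain $V^\intercal$. Read its $p$ groups of $M$ rows cyclically. Cycle $i$ gives a vector $z_i$, whose law is $\mathcal N(0,I_d)$ before the change and $\mathcal N(V^\intercal\mu,I_d)$ after it. Stop after the first cycle $t$ with
$$\max_{1\le j\le\min(w,t)}\frac{\|z_{t-j+1}+\cdots+z_t\|^2}{2j}>b.\tag{1}$$
For $p=1$, this is the procedure of [1].

### C. Sparse changes

The *screening procedure* is specified by the law of a positive integer $h$, an integer $t_*$ and an integer $m$. Put $\nu(t)=2N\,\mathbb E\,e^{-t/(2h)}$, and let $\gamma$ be the target ARL. The following cycle is repeated with fresh randomness.

1. Give each coordinate $i$ an independent copy $h_i$ of $h$, and declare all coordinates active. In round $t=1,2,\ldots$, read each active coordinate once, $M$ at a time. Deactivate $i$ if $t\ge h_i$ and the mean of its $t$ readings has absolute value at most $2/\sqrt{h_i}$.
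2. End the screening after the first round $\tau$ that leaves more than $80\nu(\tau)$ coordinates active, or after round $\tau=t_*$, whichever comes first. Let $\Omega$ be the active set. Read each coordinate of $\Omega$ another $\tau$ times, and let $\theta$ be the vector of the new sample means, with zeros outside $\Omega$.
3. Measure along $\theta/\|\theta\|$ for $m$ steps, using any unit vector if $\theta=0$. Stop if the sum of these measurements exceeds $\sqrt{2m\log\gamma}$ in absolute value.

## IV. Performance analysis

### A. Performance metrics

Write $\mathbb P^\infty$ for the law under $\mathsf H_0$ and $\mathbb P^\kappa_\mu$ for the law under $\mathsf H_1$, both including the auxiliary randomness. We require $\mathbb E^\infty\{T\}\ge\gamma$, and use Pollak's criterion [24]
$$\mathrm{EDD}_\mu(T)=\sup_\kappa\mathbb E^\kappa_\mu\{T-\kappa\mid T>\kappa\}.$$
The minimax delay of a class of procedures is
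$$\inf_{\mathbb E^\infty\{T\}\ge\gamma}\ \sup_{\|\mu\|\ge\rho}\mathrm{EDD}_\mu(T).$$
For the three classes of Section II, we denote it by $\mathcal D_{\rm ad}(M)$, $\mathcal D_{\rm ob}(M)$ and $\mathcal D_{\{0,1\}}(M)$. Without sketching, it is $\mathcal D_{\rm full}=\mathcal D_{\rm ad}(N)$. Limits are taken along arbitrary sequences of $(N,M,\rho,\gamma)$ that satisfy the stated conditions.

### B. Adaptive projection

Define
$$\Psi_M(S)=\max_{0\le a\le S}\int_0^{S-a}g\big(Ma+(M-1)u\big)\,du.\tag{2}$$
Let $D$ be the unique solution in $(0,\gamma)$ of
$$\frac{N^2}2\,\Psi_M(S)=L,\qquad\text{where}\quad S=\frac{D\rho^2}{N^2},\quad L=\log\frac\gamma D.\tag{3}$$

**Theorem 1 (Minimax EDD, adaptive projection).** *Assume that*
$$D\to\infty,\qquad \gamma/D\to\infty,\qquad \min\Big\{\frac{\rho^2}N,\frac N{MD}\Big\}\to0.\tag{4}$$
*Then*
$$\mathcal D_{\rm ad}(M)\sim D.$$
*Moreover, fix $\epsilon\in(0,1/25)$, let $a$ attain the maximum in (2), and take*
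$$m=\lceil\epsilon D\rceil,\quad h=\lceil\epsilon^2D\rceil,\quad c_*=(1-\epsilon)g(Ma),\quad b=\log(\gamma/m).$$
*Then the tracking procedure has ARL at least $\gamma$ and, eventually along the sequence,*
$$\mathrm{EDD}_\mu(T)\le\Big(\frac{\rho^2}{\|\mu\|^2}+20\epsilon\Big)D\qquad\text{for all }\|\mu\|\ge\rho.\tag{5}$$

For bounded $\rho$, the conditions (4) reduce to $\gamma/D\to\infty$: the time to a false alarm is much longer than the delay. The last condition in (4) is used only for the upper bound. The bound (5) holds conditionally on any pre-change history, so the theorem also holds for Lorden's criterion [25].

The formula has a simple meaning. From $uN^2/\rho^2$ scalar measurements, one can find a direction that carries a fraction $g(u)$ of the energy of $\mu$. In time units of $N^2/\rho^2$, the optimal procedure learns with all $M$ sketches until time $a$. It then collects evidence with one sketch and continues learning with the other $M-1$.

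**Corollary 1.** *Under (4),*
$$
\rho^2\,\mathcal D_{\rm ad}(M)\sim
\begin{cases}
\dfrac{N^2}M\,\psi^{-1}\Big(\dfrac{2LM}{N^2}\Big)&\text{if }M\to\infty,\\[2mm]
2L+2N\sqrt{2L}&\text{if }M=1,\\[1mm]
2N\sqrt{(M+1)L}\,/M&\text{if }L\ll N^2/M,\\[1mm]
2L&\text{if }L\gg N^2/M.
\end{cases}
$$
*In all cases, $\rho^2\,\mathcal D_{\rm ad}(M)\asymp L+N\sqrt{L/M}$.*

The first line depends on the dimensions only through $N^2/M$, and it covers $M=N$. This is the equivalence stated in the abstract.

### C. Oblivious projection

**Theorem 2 (Minimax EDD, oblivious projection).** *Let $L=\log\gamma$ and*
$$D_0=\frac N{\rho^2}\,\psi^{-1}\Big(\frac{2L}M\Big).$$
*If $N\to\infty$, $D_0\to\infty$ and $\log D_0=o(L)$, then $\mathcal D_{\rm ob}(M)\sim D_0$. The procedure (1) attains this delay for suitable $w$ and $b$, with $p=1$ if $M\to\infty$, and with $p\to\infty$ slowly if $M$ is bounded.*

Thus, for large $M$, no oblivious design and no other statistic improves on the procedure of [1] to first order.

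### D. Sparse changes

Let $\mathcal D_{\rm ad}(M,k)$ be the adaptive minimax delay when $\mu$ has at most $k\le N$ non-zero entries.

**Theorem 3 (Minimax EDD, sparse change).** *Fix $\rho\in(0,1]$, and let $L=\log\gamma\to\infty$ with $\log N=o(L)$. Put*
$$R=L+\frac NM+\sqrt{\frac{LNk}M}+k\log\Big(1+\frac Nk\sqrt{\frac LM}\Big).$$
*There are absolute constants $c,C>0$ such that, eventually,*
$$cR\ \le\ \rho^2\,\mathcal D_{\rm ad}(M,k)\ \le\ C\Big(R+\frac NM\log k\Big).$$

The bounds match, for example, when $k$ is bounded or $kL\ge(N/M)\log^2k$.

## V. Bounding relative performance

### A. Relative performance metric

As in [1], we compare the delays with and without sketching, but now both delays are optimal.

**Corollary 2.** *Fix $\rho$, and let $N\to\infty$ with $\log N=o(L)$, where $L=\log\gamma$.*

*(i) We have*
$$\frac{\mathcal D_{\rm ad}(M)}{\mathcal D_{\rm full}}\asymp1+\frac N{\sqrt{M(N+L)}}.$$
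*If $M=o(N)$, this ratio tends to one if and only if $M\gg N^2/L$.*

*(ii) We have*
$$\frac{\mathcal D_{\rm ob}(M)}{\mathcal D_{\rm full}}\sim\frac{\psi^{-1}(2L/M)}{\psi^{-1}(2L/N)}\in\Big[\sqrt{N/M},\ N/M\Big].$$

*(iii) We have $\mathcal D_{\{0,1\}}(M)\ge(\frac12-o(1))\,\mathcal D_{\rm ob}(M)$. The factor $\frac12$ can be replaced by $1$ if $L\ll M$ or $L\gg M$.*

*(iv) For $\rho\le1$, we have $\rho^2\,\mathcal D_{\rm ad}(M,k)=O(L)$ if and only if $Nk/M+k\log(eN/k)=O(L)$.*

### B. Consequence

For $1\ll M\ll N$, the first-order delays, multiplied by $\rho^2$, are as follows.

| Regime | Oblivious | Adaptive |
|---|---|---|
| $L\ll M$ | $2N\sqrt{L/M}$ | $2N\sqrt{L/M}$ |
| $M\ll L\ll N^2/M$ | $2NL/M$ | $2N\sqrt{L/M}$ |
| $L\gg N^2/M$ | $2NL/M$ | $2L$ |

In the first regime, one fixed Gaussian matrix is optimal even among adaptive designs. In the other two, adaptivity gains an unbounded factor. By (iii), adaptive sensor selection recovers none of that gain.

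For strong signals, [1] reports little loss from Gaussian sketching, and explains it by the decrease of the threshold with $M$. Part (ii) shows that this does not extend to long delays. When $L\ll M$, the threshold is about $M/2+\sqrt{ML}$. Noise alone supplies the term $M/2$, so the signal must supply $\sqrt{ML}$. This quantity shrinks by the factor $\sqrt{M/N}$, while the signal energy shrinks by $M/N$.

## VI. Numerical example

We evaluate $D_0$ in the setting of Table I of [1], where $N=100$, $\rho^2=25$ and $\gamma=5000$.

| $M$ | 100 | 70 | 50 | 30 | 10 |
|---|---|---|---|---|---|
| EDD simulated in [1] | 4.3 | 5.1 | 5.9 | 7.6 | 17.4 |
| $D_0$ | 2.8 | 3.5 | 4.3 | 5.9 | 12.5 |

These delays are short, and the first-order formula underestimates them. It does capture their dependence on $M$. Going from $M=100$ to $M=10$ multiplies the simulated delay by $4.0$ and $D_0$ by $4.4$, whereas the ratio of Kullback–Leibler (K-L) divergences would predict $10$.

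## VII. Summary and Discussions

We found the first-order minimax delay for detecting an unknown Gaussian mean shift from adaptive sketches and from oblivious sketches. The adaptive delay is governed by the rate at which the direction of the change can be learned, and a sketch that is used for testing is lost to learning.

Two gaps remain. We have not found the sharp constant when the last condition in (4) fails, which requires a signal energy per coordinate that is bounded away from zero along a subsequence. For sparse changes, we do not know the sharp constant, or whether the term $(N/M)\log k$ is necessary.

## References

[1] Y. Cao, A. Thompson, M. Wang, and Y. Xie, "Sketching for sequential change-point detection," arXiv:1505.06770.

[2] G. K. Atia, "Change detection with compressive measurements," arXiv:1404.3152.

[3] A. Gopalan, B. Lakshminarayanan, and V. Saligrama, "Bandit quickest changepoint detection," *NeurIPS*, 2021.

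[4] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, 2021.

[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[6] P. Liu, J. Guo, Z. Wang, X. Zhang, and N. Chen, "FAST: Functional adaptive sensing and testing for quickest change detection," arXiv:2611.22581.

[7] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008.

[8] H. P. Chan, "Optimal sequential detection in multi-stream data," *Ann. Statist.*, 2017.

[9] H. Liu, C. Gao, and R. J. Samworth, "Minimax rates in sparse, high-dimensional change point detection," *Ann. Statist.*, 2021.

[10] Y. Chen, T. Wang, and R. J. Samworth, "High-dimensional, multiscale online changepoint detection," *J. R. Stat. Soc. B*, 2022.

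[11] E. Arias-Castro, "Detecting a vector based on linear measurements," *Electron. J. Stat.*, 2012.

[12] A. Maiti, Y. Xu, and K. Jamieson, "On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits," arXiv:2605.15663.

[13] "Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity," arXiv:2612.11476.

[14] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal high-dimensional and nonparametric distributed testing under communication constraints," arXiv:2202.00968.

[15] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, 1998.

[16] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, 2010.

[17] T. Lattimore and B. Hao, "Bandit phase retrieval," *NeurIPS*, 2021.

[18] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

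[19] G. Lorden and M. Pollak, "Nonanticipating estimation applied to sequential analysis and changepoint detection," *Ann. Statist.*, 2005.

[20] L. Xie, G. V. Moustakides, and Y. Xie, "Window-limited CUSUM for sequential change detection," *IEEE Trans. Inf. Theory*, 2023.

[21] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[22] J. Haupt, R. M. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, 2011.

[23] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," *IEEE Trans. Inf. Theory*, 2014.

[24] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, 1985.

[25] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 1971.

[26] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.

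[27] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[28] H. E. Daniels, "The statistical theory of the strength of bundles of threads. I," *Proc. R. Soc. Lond. A*, 1945.

## Appendix: Proofs

By passing to subsequences, we may assume that each of $N$ and $M$ is either bounded or tends to infinity. The small constant $\epsilon>0$ is held fixed in all limits, and is sent to zero at the end.

### A. Preliminaries

**Lemma 1.** *For $\lambda\ge1$, we have $\lambda\Psi_M(S)\le\Psi_M(\lambda S)\le\lambda^2\Psi_M(S)$, and the same holds for $\psi$. Also*
$$\tfrac12ug(u)\le\psi(u)\le ug(u),\qquad\psi^{-1}(u)\le u+\sqrt{2u},$$
$$(1-1/M)\,\psi(MS)\le M\Psi_M(S)\le\psi(MS).\tag{6}$$
*The solution of (3) satisfies*
$$2L\le D\rho^2g(MS)\le8L,\tag{7}$$
$$\max\{2L,\ 2N\sqrt{L/M}\}\le D\rho^2\le8L+N\sqrt{8L/M}.\tag{8}$$
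*Finally, $D\rho^2\sim2L$ if and only if $ML/N^2\to\infty$.*

*Proof.* For the scaling bounds, change variables and use $g(u)\le g(\lambda u)\le\lambda g(u)$. They show that $\Psi_M$ is continuous and strictly increasing, so (3) has a unique solution. The bounds on $\psi$ hold because $g$ is increasing and concave. The bound on $\psi^{-1}$ is the inequality $1+z+z^2/2\le e^z$ with $z=\sqrt{2u}$.

For the lower bound in (6), take $a=0$. For the upper bound, use $Ma+(M-1)u\le M(a+u)$. Taking $a=\eta S$ gives
$$(1-\eta)Sg(\eta MS)\le\Psi_M(S)\le Sg(MS),\qquad0<\eta<1.$$
The choice $\eta=1/2$ gives (7). Solving (7) for $D\rho^2$, and using (6) with $\psi(u)\le u^2/2$, gives (8). The last display also shows that $\Psi_M(S)\sim S$ if and only if $MS\to\infty$. By (8), this is equivalent to $ML/N^2\to\infty$. ∎

**Lemma 2 (cf. [15]).** *Given a procedure $T$ with ARL at least $\gamma$ and a positive integer $n<\gamma/2$, there is a procedure $T'$ in the same class such that*
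$$\mathbb P^\infty\{T'\le n\}\le2n/\gamma,\qquad\mathbb E^0_\mu\{T'\}\le\mathrm{EDD}_\mu(T)\quad\text{for all }\mu .$$

*Proof.* Some $\kappa$ with $\mathbb P^\infty\{T>\kappa\}>0$ satisfies $\mathbb P^\infty\{T\le\kappa+n\mid T>\kappa\}\le2n/\gamma$. Otherwise $\mathbb P^\infty\{T>jn\}\le(1-2n/\gamma)^j$ for all $j$, and the ARL would be at most $\gamma/2$. Let $T'$ use auxiliary randomness to simulate $\kappa$ pre-change steps conditioned on $T>\kappa$, and then continue with the real data. ∎

In every lower bound, we replace $T$ by $T'$ and take $\kappa=0$. We may assume that $A_t$ has exactly $M$ orthonormal rows. Put
$$P_t=A_t^\intercal A_t,\qquad J_t=\sum_{i\le t}P_i .$$
Let $\mathcal F_t$ be generated by $y_1,\ldots,y_t$ and all the auxiliary randomness.

Suppose a law $\mathbb P$ has log-likelihood ratio $\Lambda_n$ with respect to $\mathbb P^\infty$ on $\mathcal F_n$. If $L\to\infty$ and $\log(\gamma/n)\ge(1-o(1))L$, then
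$$\mathbb P\{T\le n\}\le\mathbb P\{\Lambda_n>(1-\epsilon/2)L\}+e^{(1-\epsilon/2)L}\,\frac{2n}\gamma,\tag{9}$$
and the last term tends to zero.

In particular, fix $\mu$ and suppose that $\frac12\mu^\intercal J_n\mu\le(1-\epsilon)L$ always. Under $\mathbb P^0_\mu$, the ratio $\Lambda_n$ equals $\frac12\mu^\intercal J_n\mu$ plus a centered martingale of variance at most $2L$. Hence
$$\mathbb P^0_\mu\{T\le n\}\to0,\quad\text{uniformly over such }\mu.\tag{10}$$
The same argument applies with $n$ replaced by any $\mathcal F_0$-measurable time that is at most $n$.

### B. Proof of Theorem 1: lower bound

Let $n=\lfloor(1-3\epsilon)D\rfloor$. If $N$ is bounded, then $D\sim2L/\rho^2$, and (10) with any $\|\mu\|=\rho$ gives the claim.

Assume now that $N\to\infty$. Let $\mathbb P$ be the law obtained by drawing $\mu\sim\mathcal N(0,\sigma^2I_N)$, where $\sigma^2=(1+\epsilon)\rho^2/N$. Since $\mathbb P\{\|\mu\|\ge\rho\}\to1$, by (9) it suffices to show that
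$$\Lambda_n\le(1-\epsilon)L+o_P(L).\tag{11}$$
We have $n\sigma^2/N\le(1-2\epsilon)S$, and (8) gives $n\sigma^2=o(L)$. Choose integers $K\to\infty$ with $Kn\sigma^2=o(L)$.

*Step 1: reduction to the posterior mean.* Given $\mathcal F_t$, the vector $\mu$ is Gaussian with mean $\hat\mu_t$ and covariance $\Sigma_t=(\sigma^{-2}I+J_t)^{-1}$. Put
$$V_t=\sigma^2I-\Sigma_t=\sigma^2g(\sigma^2J_t).$$
Given $\mathcal F_{t-1}$, the increment $\hat\mu_t-\hat\mu_{t-1}$ is $\mathcal N(0,V_t-V_{t-1})$. By concavity of $g$ and (7),
$$\mathrm{tr}\,V_n\le N\sigma^2g(\sigma^2Mn/N)\le16L/D.\tag{12}$$

Write $v_t=A_t\hat\mu_{t-1}$ and $C_t=A_t\Sigma_{t-1}A_t^\intercal\preceq\sigma^2I$. Then $y_t=v_t+(I+C_t)^{1/2}\xi_t$, where $\xi_t$ is standard Gaussian given $\mathcal F_{t-1}$, and
$$\Lambda_t-\Lambda_{t-1}=\tfrac12\|v_t\|^2+v_t^\intercal(I+C_t)^{1/2}\xi_t+\tfrac12\xi_t^\intercal C_t\xi_t-\tfrac12\log\det(I+C_t).$$
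The conditional mean of this increment is $d_t=\frac12\|v_t\|^2+\frac12\mathrm{tr}\,\psi(C_t)$. Its conditional variance is
$$v_t^\intercal(I+C_t)v_t+\tfrac12\mathrm{tr}\,C_t^2\le2(1+\sigma^2)d_t .$$
Since $C_t^2\preceq A_t\Sigma_{t-1}^2A_t^\intercal$, we have
$$\mathrm{tr}\,\psi(C_t)\le\mathrm{tr}\big[(I+C_t)^{-1}A_t\Sigma_{t-1}^2A_t^\intercal\big]=\mathrm{tr}(V_t-V_{t-1}).$$
By (12), these terms sum to $o(L)$. Also $\mathbb E\|\hat\mu_t\|^2=\mathbb E\,\mathrm{tr}\,V_t$, so $\mathbb E\sum_{t\le n}d_t=O(L)$. The martingale part of $\Lambda_n$ therefore has variance $o(L^2)$, and
$$\Lambda_n=\tfrac12\sum_{t\le n}\|P_t\hat\mu_{t-1}\|^2+o_P(L).$$

*Step 2: freezing the direction.* Let $\bar\mu_t=\hat\mu_{t'}$, where $t'$ is the largest multiple of $\lceil n/K\rceil$ not exceeding $t-1$. By orthogonality of martingale increments and (12),
$$\mathbb E\sum_{t\le n}\|\hat\mu_{t-1}-\bar\mu_t\|^2\le\lceil n/K\rceil\cdot16L/D=o(L).$$
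Define $e_t=\|P_t\bar\mu_t\|^2/\|\bar\mu_t\|^2\in[0,1]$, with $0/0=0$, and $E_t=\sum_{i\le t}e_i$. The triangle inequality gives
$$\Lambda_n=\tfrac12\sum_{t\le n}e_t\|\bar\mu_t\|^2+o_P(L).\tag{13}$$

*Step 3: effort spent on testing is lost to learning.* On every sample path, the vectors $\bar\mu_1,\ldots,\bar\mu_n$ span a space of dimension at most $K$. Its projection $\Pi$ satisfies $\mathrm{tr}(\Pi P_i)\ge e_i$, so
$$\mathrm{tr}\big((I-\Pi)J_t\big)\le Mt-E_t .$$
Evaluate $\mathrm{tr}\,V_t$ in an orthonormal basis adapted to $\Pi$. Each basis vector in the range of $\Pi$ contributes at most $\sigma^2$. For the others, apply Jensen's inequality $f^\intercal g(\sigma^2J_t)f\le g(\sigma^2f^\intercal J_tf)$, and then concavity of $g$ to the sum. This gives
$$\mathrm{tr}\,V_t\le K\sigma^2+N\sigma^2g\Big(\frac{\sigma^2}N(Mt-E_t)\Big),\qquad t\le n.\tag{14}$$

*Step 4: the size of the posterior mean.* For each $\vartheta\in\mathbb R^N$, the process $\exp(\vartheta^\intercal\hat\mu_t-\vartheta^\intercal V_t\vartheta/2)$ is a martingale. Averaging over $\vartheta\sim\mathcal N(0,\lambda I)$ with $\lambda=\epsilon/\sigma^2$ gives the mean-one martingale
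$$\det(I+\lambda V_t)^{-1/2}\exp\big(\tfrac12\hat\mu_t^\intercal(V_t+\lambda^{-1}I)^{-1}\hat\mu_t\big).$$
With probability at least $1-e^{-K}$, it never exceeds $e^K$. On this event, the bounds $V_t\preceq\sigma^2I$ and $\log\det(I+\lambda V_t)\le\lambda\,\mathrm{tr}\,V_t$ give
$$\|\hat\mu_t\|^2\le(1+\epsilon)\big(\mathrm{tr}\,V_t+2K\sigma^2/\epsilon\big)\quad\text{for all }t.\tag{15}$$

*Step 5: the control problem.* Both $t-E_t$ and $E_t$ are nondecreasing. Hence, for $t'<t\le n$,
$$Mt'-E_{t'}=M(t'-E_{t'})+(M-1)E_{t'}\le M(n-E_n)+(M-1)E_{t-1}.$$
Insert this, (14) and (15) into (13). The terms containing $K\sigma^2$ sum to $o(L)$. What remains is a lower Riemann sum over the partition $(E_t)$, so
$$
\begin{aligned}
\Lambda_n&\le\frac{1+\epsilon}2N\sigma^2\int_0^{E_n}g\Big(\frac{\sigma^2}N\big[M(n-E_n)+(M-1)u\big]\Big)du+o_P(L)\\
&\le\frac{1+\epsilon}2N^2\,\Psi_M(n\sigma^2/N)+o_P(L).
\end{aligned}
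$$
By Lemma 1, the first term is at most $(1+\epsilon)(1-2\epsilon)L$. This proves (11). ∎

### C. Proof of Theorem 1: upper bound

*ARL.* Under $\mathbb P^\infty$, each $e^{\ell_j}$ has conditional mean one. Define $G_0=0$ and $G_j=(1+G_{j-1})e^{\ell_j}$. Then $G_j\ge e^{W_j}$ for $j\ge1$, and $G_j-j$ is a martingale. By optional stopping and Fatou's lemma, the expected number of blocks until an alarm is at least $e^b$. The ARL is therefore at least $me^b=\gamma$.

*One block.* Let $r=\|\mu\|^2\ge\rho^2$ and $r'=\min(r,\rho^2/\epsilon)$. Let $c_j$ be the squared cosine between $\theta_j$ and $\mu$, with $c_j=0$ if $\theta_j=0$. Define
$$F_\delta(c)=1-\frac{1-c}{1+\delta(1-c)},\qquad\text{so that}\quad F_\delta(g(u))=g(u+\delta).$$
Thus $F_\delta\circ F_{\delta'}=F_{\delta+\delta'}$. The map $F_\delta$ is increasing and 1-Lipschitz on $[0,1]$, and $F_\delta(c)\ge\max\{c,g(\delta)\}$. It follows that $F_\delta(\lambda c)\ge\lambda F_\delta(c)$ for $0\le\lambda\le1$.

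**Lemma 3.** *Suppose block $j$ lies after the change, and put $\delta_j=n_jr'/N^2$. Conditionally on the past, uniformly over the past and over $\|\mu\|\ge\rho$,*
$$c_{j+1}\ge(1-o_P(1))F_{\delta_j}(c_j),\qquad Z_j^\intercal\theta_{j+1}=(1+o_P(1))\,r,$$
*and both $\|\theta_{j+1}\|^2$ and $\mu^\intercal\theta_{j+1}$ equal $(1+o_P(1))\,rc_{j+1}$. Moreover, $hr\,g(\delta_j)\to\infty$.*

*Proof.* Since $\delta_j\ge\epsilon^2MS$, inequality (7) gives $hr\,g(\delta_j)\ge2\epsilon^4L$. This proves the last claim. Put
$$\zeta=Z_j-\mu,\qquad v=\frac{N(N+r)}{n_j},\qquad\delta=\frac rv,\qquad\eta=\frac v{Nr}.$$
By (8), $\eta\le1/h+N/(Mh\rho^2)\to0$. Also $1/\delta\le1/\delta_j+N/n_j$, so by (4),
$$\frac{g(\delta_j)}{g(\delta)}\le1+\frac N{n_j}g(\delta_j)\le1+\min\Big\{\frac N{n_j},\frac{r'}N\Big\}\to1 .$$
Concavity of $g$ gives $F_{\delta_j}(c)-F_\delta(c)\le(g(\delta_j)-g(\delta))^+$. Therefore
$$F_\delta(c)\ge(1-o(1))F_{\delta_j}(c)\quad\text{uniformly in }c.\tag{16}$$

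We next bound the moments of $\zeta$. Let $Q$ be a uniformly random projection of rank $0<q<N$, and let $x\sim\mathcal N(\mu,I)$. The variable $B=\|Qx\|^2/\|x\|^2$ is $\mathrm{Beta}(q/2,(N-q)/2)$ and is independent of $x$. Given $x$, the vector $Qx$ has mean $qx/N$. By symmetry, its conditional covariance has eigenvalue $\|x\|^2\mathrm{Var}\,B$ along $x$, and eigenvalue $\|x\|^2\mathbb E\{B(1-B)\}/(N-1)$ on $x^\perp$. Both are at most $2q\|x\|^2/N^2$. Since $\mathbb EB^2\le3q^2/N^2$ and $\mathbb E\|x\|^4\le3(N+r)^2$, we obtain
$$\mathrm{Cov}(Qx)\preceq\frac{3q(N+r)}{N^2}I,\quad\mathbb E\|Qx\|^2=\frac{q(N+r)}N,\quad\mathbb E\|Qx\|^4\le9\big(\mathbb E\|Qx\|^2\big)^2 .$$
These bounds also hold for $q\in\{0,N\}$. Now $\zeta$ is a sum of independent centered vectors $\zeta_t$, and
$$\mathrm{Var}\|\zeta\|^2\le\sum_t\mathbb E\|\zeta_t\|^4+2\,\mathrm{tr}\big(\mathrm{Cov}(\zeta)^2\big).$$
Using $M/n_j\le1/h$, we get
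$$\mathbb E\|\zeta\|^2\le v,\qquad\mathrm{Cov}(\zeta)\preceq\frac{3v}NI,\qquad\mathrm{Var}\|\zeta\|^2\le v^2\Big(\frac{144}h+\frac6N\Big).\tag{17}$$

Let $\Pi$ project onto $\mathrm{span}(\theta_j,Z_j)$, and let $\mu_\perp$ be the component of $\mu$ orthogonal to $\theta_j$. Put $\beta=\|\mu_\perp\|^2/(\|\mu_\perp\|^2+v)$. Then $\beta\le g(\delta)$ and $\beta v\le\min(r,v)$. The vector $(1-\beta)(\mu-\mu_\perp)+\beta Z_j$ lies in the span, so
$$r-\|\Pi\mu\|^2\le\|(1-\beta)\mu_\perp-\beta\zeta\|^2 .$$
By (17), the right side has mean at most $r(1-F_\delta(c_j))$. Its standard deviation is at most
$$2\beta\sqrt{3rv/N}+\beta^2v\big(12/\sqrt h+\sqrt{6/N}\big)\le rg(\delta)\big(6\sqrt\eta+12/\sqrt h\big)=o(rg(\delta)).$$
Since $F_\delta(c_j)\ge g(\delta)$, it follows that
$$\|\Pi\mu\|^2\ge(1-o_P(1))\,rF_\delta(c_j).\tag{18}$$

Calibration gives $\theta_{j+1}=\Pi\mu+\xi$, where $\xi$ lies in the span and $\mathbb E\|\xi\|^2\le2/h=o(rg(\delta))$. By (18), $\|\xi\|=o_P(\|\Pi\mu\|)$. Hence $\|\theta_{j+1}\|^2$, $\mu^\intercal\theta_{j+1}$ and $rc_{j+1}$ all equal $(1+o_P(1))\|\Pi\mu\|^2$. Together with (16) and (18), this gives the bound on $c_{j+1}$.

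Finally, $Z_j^\intercal\theta_{j+1}=r+\zeta^\intercal\mu+Z_j^\intercal\xi$. The second term has variance at most $3\eta r^2$. The third is $o_P(r)$, because $\mathbb E\|Z_j\|^2\le r+v=r/g(\delta)$. ∎

*Delay.* Condition on the history up to any time $t_0\ge\kappa$. Number the blocks that start after $t_0$ as $0,1,2,\ldots$, and imagine that the updates continue after an alarm. Put
$$\Delta=\frac{mr'}{N^2},\qquad j_0=\Big\lceil\frac a\Delta\Big\rceil,\qquad j_1=\Big\lceil\frac{(1+4\epsilon)(S-a)}\Delta\Big\rceil .$$
Since $S/\Delta\le1/\epsilon$, the number $j_0+j_1$ is bounded. So Lemma 3 applies simultaneously to blocks $0,\ldots,j_0+j_1+1$. With probability tending to one, the following statements hold for $1\le j\le j_0+j_1+1$.

- For $0\le i<j$, we have $c_j\ge(1-o(1))F_{\delta_i+\cdots+\delta_{j-1}}(c_i)$, where $\delta_i\ge(M-\iota_i)\Delta$.
- The flag $\iota_j$ is obtained by comparing $(1+o(1))c_j$ with $c_*$.
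- If $\iota_j=1$, then $\ell_j=(1+o(1))mrc_j/2$. Indeed, this is its conditional mean, its conditional variance is $(1+o(1))mrc_j$, and $mrc_j\to\infty$.

Once $j_0$ of these blocks have had flag zero, every later block has $c_j\ge(1-o(1))g(Ma)$, and hence flag one. Therefore at least $j_1+1$ of the blocks have flag one. The first of them has $c_j\ge(1-o(1))c_*$. If we index them by $i=0,1,\ldots$, the $i$th has squared cosine at least $(1-2\epsilon)g(Ma+i(M-1)\Delta)$. Consequently,
$$\sum_j\ell_j\ge(1-3\epsilon)\frac{N^2}2\,\Delta\sum_{i=0}^{j_1}g\big(Ma+i(M-1)\Delta\big)\ge(1-3\epsilon)(1+4\epsilon)L .$$
The last step compares the sum with the integral in (2), whose integrand is nondecreasing. The right side eventually exceeds $b\le L+\log(1/\epsilon)$.

So, with probability tending to one, the alarm occurs within
$$(m+3h)(j_0+j_1+3)\le(\rho^2/r+17\epsilon)D$$
steps after $t_0$. This holds uniformly over $t_0$, the history and $\mu$. Applying it to successive intervals of this length proves (5). ∎

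### D. Proof of Theorem 2

*Lower bound, $M\to\infty$.* Use the Gaussian prior of Appendix B, and let $n=\lfloor(1-2\epsilon)D_0\rfloor$. Then $u=n\sigma^2\le(1-\epsilon)\psi^{-1}(2L/M)$. Condition on the design. The eigenvalues $u_i$ of $\sigma^2J_n$ lie in $[0,u]$ and sum to $Mu$. Under $\mathbb P$, the ratio $\Lambda_n$ has the law of
$$\tfrac12\sum_i\big(u_i\xi_i^2-\log(1+u_i)\big),$$
with independent standard Gaussian $\xi_i$. By convexity of $\psi$, its mean is at most $M\psi(u)/2\le(1-\epsilon)L$. Its variance is at most $Mu^2/2\le4L^2/M+4L=o(L^2)$. Now apply (9).

*Lower bound, $M$ bounded.* Here $D_0\sim2LN/(M\rho^2)$. Keep the same prior, and put
$$n=\lceil D_0/\epsilon\rceil,\qquad X_t=\tfrac12\mu^\intercal J_t\mu,\qquad\tau=n\wedge\inf\{t:X_t>(1-\epsilon)L\}.$$
For fixed $\mu$, the time $\tau$ is $\mathcal F_0$-measurable. By (10) at time $\tau-1$, we have $\mathbb P^0_\mu\{T<\tau\}\to0$ uniformly in $\mu$. Averaging over the prior gives
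$$\sup_{\|\mu\|\ge\rho}\mathbb E^0_\mu\{T\}\ge\mathbb E\tau-o(n).$$
In an eigenbasis of $J_{t-1}$, the indicator of $\{\tau\ge t\}$ is a nonincreasing function of the absolute values of the coordinates of $\mu$. By symmetry and Chebyshev's association inequality,
$$\mathbb E\{\mu\mu^\intercal\mathbf 1_{\tau\ge t}\mid\mathcal F_0\}\preceq\sigma^2\,\mathbb P\{\tau\ge t\mid\mathcal F_0\}\,I .$$
Taking the trace against $P_t/2$ and summing over $t$ gives $\mathbb EX_\tau\le M\sigma^2\mathbb E\tau/2$. If $\mathbb E\tau\le D_0$, then $\mathbb P\{\tau=n\}\le\epsilon$, so $\mathbb EX_\tau\ge(1-\epsilon)^2L$. In either case, $\mathbb E\tau\ge(1-3\epsilon-o(1))D_0$.

*Upper bound.* If $M\to\infty$, take $p=1$. Otherwise let $p\to\infty$ so slowly that $d=pM\le N$, $d=o(L)$ and $p=o(D_0)$. In both cases, $d\to\infty$ and $p\,\psi^{-1}(2L/d)\sim\psi^{-1}(2L/M)$.

Take $w=\lceil\gamma^\epsilon\rceil$, and define $b$ by $\mathbb P\{\chi^2_d>2b\}=1/(2w\gamma)$. A union bound gives $\mathbb P^\infty\{T\le t\}\le t/(2\gamma)$, so the ARL is at least $\gamma$. By Chernoff's bound, $2b\le d(1+u)$, where eventually
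$$u=\psi^{-1}\big(2\log(2w\gamma)/d\big)\le(1+2\epsilon)\,\psi^{-1}(2L/d).$$

The pre-change measurements are standard Gaussian whatever $V$ is. Hence conditioning on $T>\kappa$ does not change the law of $V$. Let $\Gamma=N\|V^\intercal\mu\|^2/(d\|\mu\|^2)$. The Beta law of $d\Gamma/N$ gives $\mathbb E\{1/\Gamma\}\le d/(d-2)$. It also gives $\mathbb P\{\Gamma\le x\}\le(ex)^{d/2}$ for $0<x<1$, by [26, Lemma 2.2].

Put $j=\lceil(1+\epsilon)uN/(\rho^2\Gamma)\rceil$. Given $V$, twice the statistic in (1) for $j$ post-change cycles is noncentral $\chi^2_d$, with noncentrality $\lambda\ge(1+\epsilon)du$. By Chebyshev's inequality, it fails to exceed $2b$ with probability at most
$$\frac{2d+4\lambda}{(\lambda-du)^2}=O\Big(\frac1{du^2}+\frac1{du}\Big)=o(1).$$
On $\{j\le w\}$, successive disjoint stretches of $j$ cycles therefore bound the conditional delay by $p+(1+o(1))pj$. The expectation of this bound is at most $(1+4\epsilon+o(1))D_0$.

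On $\{j>w\}$, we eventually have $\Gamma\le\gamma^{-\epsilon/2}$, because $\log D_0=o(L)$. Each post-change cycle alone causes an alarm with probability at least $1/(2w\gamma)$. So this event contributes at most $p(1+2w\gamma)(e\gamma^{-\epsilon/2})^{d/2}\to0$ to the delay. ∎

### E. Proof of Theorem 3

Write $\omega=(N/k)\sqrt{L/M}$. All implied constants in this proof are absolute.

*Lower bound.* We may assume $k=1$ or $k\ge16$, since the remaining cases follow from $k=1$ with a smaller constant. Put $\pi=k/(2N)$ and $\alpha^2=4\rho^2/k$. Let the coordinates of $\mu$ be independent, each equal to $\alpha$ or $-\alpha$ with probability $\pi/2$ apiece, and zero otherwise. Let $\mathbb P$ be the resulting law.

With probability at least $1/4$, the number of non-zero entries lies in $[k/4,k]$, and then $\mu$ is $k$-sparse with $\|\mu\|\ge\rho$. For $k\ge16$ this follows from Chebyshev's inequality, and for $k=1$ it is direct. It thus suffices to show that $\mathbb P\{T\le n\}\le1/8$ for $n=\lfloor cR/\rho^2\rfloor$ and small $c$. Note that $n\rho^2$ is at most $4c$ times the largest term of $R$.

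Suppose first that the largest term is $N/M$. As in [11], convexity bounds the K-L divergence $\mathrm{KL}(\mathbb P^\infty\|\mathbb P)$ on $\mathcal F_n$ by $nM\rho^2/N\le4c$. Pinsker's inequality then gives the claim.

For the other terms, let $\mathcal K=\mathrm{KL}(\mathbb P\|\mathbb P^\infty)$ on $\mathcal F_n$. By data processing,
$$\mathbb P\{T\le n\}\le\frac{\mathcal K+\log2}{\log(\gamma/(2n))},$$
so it suffices to show that $\mathcal K\le L/10$.

We use the following consequence of the I-MMSE identity [27] and monotonicity of the mean-square error in the signal-to-noise ratio. If $y=v+\xi$ with independent standard Gaussian noise, then $I(v;y)\ge\frac12\mathbb E\|v-\mathbb E\{v\mid y\}\|^2$. The divergence of the law of $y$ from that of $\xi$ equals $\frac12\mathbb E\|v\|^2-I(v;y)$, and so is at most $\frac12\mathbb E\|\mathbb E\{v\mid y\}\|^2$. With $\hat\mu_t=\mathbb E\{\mu\mid\mathcal F_t\}$, the chain rule gives
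$$\mathcal K\le\tfrac12\sum_{t\le n}\mathbb E\|\hat\mu_t\|^2\le\tfrac n2\,\mathbb E\|\hat\mu_n\|^2\le n\rho^2.\tag{19}$$
This settles the case where the largest term is $L$.

Now fix $i$ and reveal the other coordinates of $\mu$. This can only increase the second moment of the posterior mean of $[\mu]_i$. Let $\mathbb Q=\mathbb P\{\cdot\mid[\mu]_i=0\}$ and $u=\alpha^2n$. The likelihood ratios of $[\mu]_i=\pm\alpha$ with respect to $\mathbb Q$ are $Y_\pm=e^{\pm X-G_i/2}$, where
$$X=\alpha\sum_{t\le n}[P_t(x_t-\mu)]_i,\qquad G_i=\alpha^2[J_n]_{ii}\le u .$$
By Bayes' rule,
$$\mathbb E[\hat\mu_n]_i^2\le\alpha^2\,\mathbb E_{\mathbb Q}\frac{(\pi/2)^2(Y_+-Y_-)^2}{1-\pi+(\pi/2)(Y_++Y_-)}.\tag{20}$$

We bound (20) in two ways. First, the squared Hellinger distance is at most the K-L divergence, so $\mathbb E_{\mathbb Q}(\sqrt{Y_\pm}-1)^2\le\mathbb E_{\mathbb Q}G_i/2$. Dropping $1-\pi$ from the denominator, we see that (20) is at most
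$$\alpha^2\pi\,\mathbb E_{\mathbb Q}\big(\sqrt{Y_+}-\sqrt{Y_-}\big)^2\le2\alpha^2\pi\,\mathbb E_{\mathbb Q}G_i .$$
Second, $\mathbb E_{\mathbb Q}\{e^{-2G_i}\cosh2X\}=1$, so
$$\mathbb E_{\mathbb Q}(Y_+-Y_-)^2\le2e^u\,\mathbb E_{\mathbb Q}\{e^{-2G_i}(\cosh2X-1)\}\le4e^u\,\mathbb E_{\mathbb Q}G_i .$$
Since $1-\pi\ge1/2$, the quantity (20) is also at most $2\alpha^2\pi^2e^u\,\mathbb E_{\mathbb Q}G_i$.

Finally, $\mathbb E_{\mathbb Q}G_i\le2\mathbb EG_i$ and $\sum_iG_i=Mu$. Substituting into (19) gives
$$\mathcal K\le\min\Big\{\frac{kM}Nu^2,\ \frac L{2\omega^2}u^2e^u\Big\}.$$
If the largest term of $R$ is $\sqrt{LNk/M}$, the first bound is at most $256c^2L$. If it is $k\log(1+\omega)$ and $16c\le1$, then
$$ue^{u/2}\le e^u-1\le(1+\omega)^{16c}-1\le16c\,\omega,$$
and the second bound is at most $128c^2L$. This proves the lower bound.

*Upper bound.* If $\omega<1$, then $L+N\sqrt{L/M}=O(R)$, and Theorem 1 with (8) gives the claim. Assume $\omega\ge1$, and put
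$$R'=R+\frac NM\log k,\qquad f=\min\Big\{1,\frac{R'M}{Nk}\Big\},\qquad H=\Big\lceil\frac{32k}{\rho^2}\Big\rceil .$$
The definition of $R$ gives
$$fk\ge1+\log k,\qquad f\ge L/R,\qquad f\ge(M/N)\log2.\tag{21}$$
Run the screening procedure with $t_*=4H\lceil\log(1+\omega)\rceil$ and $m=\lceil C_0R/\rho^2\rceil$, where $C_0$ is a large absolute constant. Let $h\in\{1,\ldots,H\}$ have the law
$$\mathbb P\{h\ge t\}=\min\Big\{1,\max\Big(f,\frac{32}{t\rho^2}\Big)\Big\},\qquad1\le t\le H .$$
By (21), $\mathbb Eh=O(fk/\rho^2)$. A pre-change cycle causes an alarm with probability at most $1/\gamma$, so the ARL is at least $\gamma$.

Round $t$ reads at most $80\nu(t-1)$ coordinates, and $\sum_{t\ge0}\nu(t)\le6N\mathbb Eh$. The re-reading takes no longer than the screening. Hence, whatever the data, a cycle lasts
$$O(t_*+N\mathbb Eh/M+m)=O(R'/\rho^2)$$
steps. It remains to show that each post-change cycle causes an alarm with probability bounded below. For this, assign to each coordinate in advance an infinite independent sequence of readings.

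*Enough signal survives.* Put $w_i=[\mu]_i^2/\rho^2$, and call $i$ significant if $w_i\ge1/(2k)$. The significant $w_i$ sum to at least $1/2$. For such $i$, the event $h_i\ge16/[\mu]_i^2$ has probability at least $\min\{1,\max(f,w_i)\}$. On this event, deactivation requires a standard Gaussian random walk to cross the line $2t/\sqrt{h_i}$ at some $t\ge h_i$. The exponential martingale with parameter $2/\sqrt{h_i}$ bounds the probability of this by $e^{-2}$.

Let $X$ be the sum of $\min(w_i/f,1)$ over the significant coordinates that would never be deactivated. Then
$$\mathbb EX\ge\tfrac12\sum_{i\text{ significant}}\min(w_i,1)\ge\tfrac14,\qquad\mathrm{Var}\,X\le\mathbb EX .$$
Write $\mu_\Omega$ for the restriction of $\mu$ to $\Omega$. By the Paley–Zygmund inequality, with probability at least $1/20$,
$$\|\mu_\Omega\|^2\ge f\rho^2X\ge f\rho^2/8.\tag{22}$$

*Little noise survives.* If $[\mu]_i^2>1/h_i$, put $\tau_i=h_i$. Otherwise, let $\tau_i$ be the round in which $i$ would be deactivated. The $\tau_i$ are independent, and the Gaussian tail bound gives $\mathbb P\{\tau_i>t\mid h_i\}\le2e^{-t/(2h_i)}$. Thus $\mathbb P\{\tau_i>t\}\le\nu(t)/N$.

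Daniels' theorem [28] states that the empirical distribution function $\hat F$ of independent uniform variables satisfies $\mathbb P\{\sup_{u>0}\hat F(u)/u\ge\lambda\}=1/\lambda$ for $\lambda\ge1$. By a quantile coupling, with probability at least $39/40$,
$$\#\{i:\tau_i>t\}\le40\nu(t)\quad\text{for all }t.$$
Every $i\in\Omega$ with $\tau_i\le\tau$ has $[\mu]_i^2>1/\tau$. Hence $|\Omega|\le\tau\|\mu_\Omega\|^2+40\nu(\tau)$. By the rule that ends the screening, either $|\Omega|>80\nu(\tau)$ or $\tau=t_*$. Since $e^{-t_*/(2h)}\le\omega^{-2}h/H$, in both cases
$$\frac{|\Omega|}\tau\le2\|\mu_\Omega\|^2+\frac{80\nu(t_*)}{t_*}\le2\|\mu_\Omega\|^2+O\Big(\frac{fN\rho^2}{k\omega^2}\Big).\tag{23}$$

*The final test.* The bounds (22) and (23) hold together with probability at least $1/40$. Write $\theta=\mu_\Omega+\xi$. With conditional probability at least $1/4$, we have $\xi^\intercal\mu\ge0$ and $\|\xi\|^2\le4|\Omega|/\tau$. Then
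$$\frac{L\|\theta\|^2}{(\theta^\intercal\mu)^2}\le L\,\frac{2\|\mu_\Omega\|^2+8|\Omega|/\tau}{\|\mu_\Omega\|^4}=O\Big(\frac L{f\rho^2}+\frac{Mk}{fN\rho^2}\Big)=O\Big(\frac R{\rho^2}\Big),$$
by (21) and $R\ge k\log2$. For large $C_0$, the mean of the final sum therefore exceeds $\sqrt{2mL}$, and an alarm follows with probability at least $1/2$. Each post-change cycle thus succeeds with probability at least $1/320$, independently of the past. ∎

### F. Proofs of the corollaries

*Proof of Corollary 1.* The first line follows from (6) and the scaling bounds. For $M=1$, put $\ell=2L/N^2$. Then (2) gives
$$S=\min_{a>0}\{a+\ell(1+1/a)\}=\ell+2\sqrt\ell .$$
If $L\ll N^2/M$, then $MS\to0$, so we may replace $g(u)$ by $u$ in (2). The resulting quadratic is maximized at $a=S/(M+1)$, with value $M^2S^2/(2(M+1))$. The remaining claims are in Lemma 1. ∎

*Proof of Corollary 2.* By (8), $\log(\gamma/D)\sim\log\gamma$, so the two definitions of $L$ can be interchanged. Corollary 1 gives $\rho^2\mathcal D_{\rm full}\sim N\psi^{-1}(2L/N)$.

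(i) The order of the ratio follows from (8). If $M=o(N)$, a bounded ratio forces $L\gg N$, and then $\rho^2\mathcal D_{\rm full}\sim2L$. The criterion now follows from the last claim of Lemma 1.

(ii) This follows from Theorem 2 and the scaling bounds for $\psi$.

(iii) If every coordinate of $\mu$ equals $\rho/\sqrt N$, then every 0-1 projection has $\|P_t\mu\|^2=M\rho^2/N$. By (10), Theorem 1 and (8),
$$\rho^2\mathcal D_{\{0,1\}}(M)\ge(1-o(1))\max\{2NL/M,\ 2N\sqrt{L/M}\}.$$
By Lemma 1, $\rho^2D_0$ is at most the sum of these two terms.

(iv) If $R=O(L)$, then $Nk/M=O(L)$, and hence $k=O(L)$. Since $\omega^2\ge(N/k)(L/k)$, the last term of $R$ gives $k\log(eN/k)=O(L)$. Conversely, the two conditions imply $\omega^2=O((N/k)(L/k)^2)$ and $(N/M)\log k=O(L)$. Therefore $R'=O(L)$. ∎
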